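# One-Point Black Box Optimization under the Overparameterization Condition: an Accelerated Method and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient-free methods for overparameterized stochastic convex problems evaluate one sampled loss at two points. We ask what overparameterization is worth when the black box draws a new sample at every call. Let the losses be non-negative, convex and $L$-smooth on $\mathbb R^d$, let the expected loss have a minimizer of norm at most $R$, and let its optimal value be at most $\bar f$. Put $\kappa=LR^2/\varepsilon$ and $m=1+\bar f/\varepsilon$. We give a method that reaches accuracy $\varepsilon$ in $\mathcal O(\sqrt\kappa)$ iterations and $\mathcal O(d^2\kappa m^2\ln(2\kappa m))$ oracle calls, and tolerates adversarial noise of order $\varepsilon/\sqrt{d\kappa}$. It reads one bit per call. We also prove that every method, even one that reads exact values, needs $\Omega(d^2\kappa m^2\ln\min\{d,\kappa\})$ calls. When $\bar f\le LR^2$ and $d$ is at least a fixed power of $\kappa$, the bounds match up to a constant, including the logarithm.

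## 1 Introduction

In a black-box problem the objective is available only through its values [1]. If the objective is an expectation, $f(x)=\mathbb E f(x,\xi)$, much depends on who controls the sample $\xi$. A simulator with a fixed seed can evaluate the same sample at two nearby points, and most of the randomness cancels in the difference [2]. A physical experiment or a customer of a web service cannot be replayed. Each call then comes with a new sample, which is known as *one-point feedback*.

Lobanov and Gasnikov [3] studied black-box problems under overparameterization, where the losses are non-negative and smooth and the model fits the data almost perfectly. Their method AZO-SGD feeds accelerated stochastic gradient descent with the approximation

$$
\frac d{2\tau}\big(f(x+\tau e,\xi)-f(x-\tau e,\xi)\big)e, \tag{1}
$$

where $e$ is a random unit vector and both values may carry adversarial noise. The sample in (1) is used twice. Yet the assumptions of [3] say something about the values themselves: a non-negative loss with a small mean is usually small. This suggests a question.

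*Under overparameterization, what is the price of never seeing the same sample twice?*

The obstacle is that a small mean can come from frequent small losses, from rare large ones, or from all sizes at once. Small losses need a small radius $\tau$ to control the bias, while large losses need a large radius to control the variance. The radius has to be chosen before the loss is seen.

Write $\kappa=LR^2/\varepsilon$ and $m=1+\bar f/\varepsilon$, where $\bar f$ bounds the optimal value. Our contributions are the following.

- We construct a gradient approximation that in effect smooths each loss at a radius proportional to its own square root. It uses one comparison of one value with a threshold. Its second moment is bounded through the first moment of the loss.
- We build an accelerated method on this approximation. It uses $N=\mathcal O(\sqrt\kappa)$ iterations, as AZO-SGD does, and $T=\mathcal O(d^2\kappa m^2\ln(2\kappa m))$ one-point calls. It admits adversarial noise of order $\varepsilon/\sqrt{d\kappa}$, compared with $\varepsilon/(d\kappa)$ in [3].
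- We prove the lower bound $T=\Omega(d^2\kappa m^2\ln\min\{d,\kappa\})$ for all adaptive randomized methods. In particular, the complexity under exact interpolation in high dimension is $\Theta(d^2\kappa\ln\kappa)$.

### 1.1 Related works

**Overparameterization.** First-order rates that improve with the optimal value were obtained by Srebro, Sridharan and Tewari [4], and in optimal accelerated form by Woodworth and Srebro [5]. For two-point feedback, [3] states the bound $T=\mathcal O(\kappa+d\sigma_*^2R^2/\varepsilon^2)$, where $\sigma_*^2$ is the gradient variance at the solution. Guillaume and Chhor [6] obtain $\mathcal O(d\kappa)$ for plain two-point SGD under interpolation. Problem-dependent regret bounds are given in [7] for two-point feedback and, for linear losses, for one-point feedback.

**One-point methods.** The one-point spherical approximation goes back to [8, 9], and smooth losses are treated in [10]. The strongest general bounds we know are due to Obozov, Dvinskikh and Gasnikov [11, Theorems 1 and 2]. If the observations have second moment at most $G^2$, their bounds for a smooth objective on a ball read

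$$
T=\min\Big\{\mathcal O\big(d^2\kappa\,G^2/\varepsilon^2\big),\ \tilde{\mathcal O}\big(d^{2+1/\sqrt2}\,G^2/\varepsilon^2\big)\Big\}. \tag{2}
$$

They list noise that decreases near the optimum among directions for further work. In our class, $G$ can be of order $LR^2$ when the optimal value is zero, and can be infinite when it is positive.

**Lower bounds.** Shamir [12] proved that noisy one-point feedback costs a factor $d^2$. Rajaraman and Han [13] obtained larger lower bounds by hiding a narrow tube, and [11] extends these to smooth objectives. These bounds use noise that persists at the solution, so they do not cover interpolation. We take from [13] the tube, the radial wall for distant queries, and the scheme of bounding Fisher information along adaptively chosen subspaces. Our additions are multiplicative noise and a mixture of tubes of all widths. The mixture produces the logarithm.

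**Randomized radii and acceleration.** Random radii are used in kernel approximations to cancel bias under higher smoothness [14]. Ours serves to match the radius to the size of the loss. The resulting surrogate need not be convex. To accelerate on it we use a random coupling step, a discrete form of the continuized acceleration of Even et al. [15]. Wang and Wibisono [16] showed that this technique applies to quasar-convex functions.

### 1.2 Notations

The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. The centered ball and sphere of radius $r$ are $B_2^d(r)$ and $S_2^d(r)$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive universal constants that may change from line to line, and $\tilde{\mathcal O}$ omits logarithms. Numerical constants are not optimized.

### 1.3 Paper Organization

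Section 2 states the problem. Section 3 gives an accelerated first-order method for a non-convex surrogate. Section 4 contains the gradient-free method and the lower bound, and Section 5 concludes. All proofs are in the Appendix.

## 2 Technical Preliminaries

We consider the problem

$$
f^*=\min_{x\in\mathbb R^d}\big\{f(x):=\mathbb E f(x,\xi)\big\}, \tag{3}
$$

and write $\Gamma(x)=f(x)-f^*$. A method has accuracy $\varepsilon$ if its output $\hat x$ satisfies $\mathbb E\Gamma(\hat x)\le\varepsilon$.

### 2.1 Assumptions on the Objective Function

The function class is that of [3, 5].

**Assumption 1.** Almost every loss $f(\cdot,\xi)$ is non-negative, convex and $L$-smooth on $\mathbb R^d$.

**Assumption 2.** Problem (3) has a solution $x^*$ with $\|x^*\|\le R$, and $f^*\le\bar f$.

The numbers $L,R,\bar f,\varepsilon$ are known, and $\kappa=LR^2/\varepsilon\ge1$. The case $\bar f=0$ is exact interpolation. No second moment of the losses is assumed.

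### 2.2 Assumptions on the Oracle

**Definition 1 (One-point oracle).** Given $x\in\mathbb R^d$, the oracle draws a new independent sample $\xi$ and returns only the number

$$
f_\delta(x,\xi)=f(x,\xi)+\delta(x,\xi).
$$

Here $\delta$ is an unknown measurable function with $|\delta|\le\Delta$.

As in [3], we measure a method by its number of successive iterations $N$, its number of oracle calls $T$, and the noise level $\Delta$ that it admits.

## 3 Accelerated SGD on a Non-Convex Surrogate

Our gradient approximation will follow the gradient of a function that agrees with $f$ up to a relative error.

**Definition 2 (Surrogate).** Put $\operatorname{err}(x)=\frac14\Gamma(x)+\eta$. A $2L$-smooth function $F:\mathbb R^d\to\mathbb R$ is an $(\eta,D)$-surrogate of $f$ if, whenever $\|x-x^*\|\le D$,

$$
|F(x)-F(x^*)-\Gamma(x)|\le\operatorname{err}(x),\qquad
\langle\nabla F(x),x-x^*\rangle\ge\Gamma(x)-\operatorname{err}(x).
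$$

The usual analysis of acceleration also uses convexity between two iterates, which Definition 2 does not provide. Algorithm 1 chooses the coupling weight at random, so that the missing inequality holds as an identity in expectation.

> **Algorithm 1.** Accelerated SGD with random coupling
>
> **Input:** $x_0=z_0=0$, number of iterations $N$, batch size $B$, random vector field $\mathbf g$.
>
> For $k=0,\dots,N-1$:
> 1. Set $\gamma_k=(k+1)/(32L)$.
> 2. Draw $U_k$ uniformly from $[0,1]$ and set $\lambda_k=U_k^{8/k}$, with $\lambda_0=0$.
> 3. Set $y_k=z_k+\lambda_k(x_k-z_k)$.
> 4. Let $\mathbf g_k$ be the mean of $B$ independent copies of $\mathbf g(y_k)$.
> 5. Let $z_{k+1}$ be the projection of $z_k-\gamma_k\mathbf g_k$ onto $B_2^d(R)$.
> 6. Set $x_{k+1}=y_k+\frac8{k+2}(z_{k+1}-z_k)$.
>
> **Output:** $x_N$.

**Theorem 1 (Convergence on a surrogate).** Let Assumption 2 hold, and let $F$ be an $(\eta,D)$-surrogate of $f$ with $D=20R\ln(N+1)$. Suppose that for $\|x-x^*\|\le D$,

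$$
\|\mathbb E\mathbf g(x)-\nabla F(x)\|\le\zeta,\qquad \mathbb E\|\mathbf g(x)\|^2\le M\operatorname{err}(x).
$$

If $B\ge NM/(32L)$, then Algorithm 1 satisfies

$$
\mathbb E\Gamma(x_N)\le\frac{171LR^2}{N^2}+14\eta+11\zeta R .
$$

The bias does not accumulate with $N$, in contrast to the term $\zeta^2N/L$ in [3, Theorem 1]. The reason is that the points $z_k$ are bounded, as in [17]. The proof is in Appendix B.

## 4 Main Result

We first show what goes wrong with a fixed radius. Smoothing at radius $\tau$ can change the objective by order $L\tau^2$, so the standard choice is $\tau^2=\varepsilon/L$. Let $\kappa\ge4$, $\|x^*\|=R$ and $f(x,\xi)=\frac L2\xi\|x-x^*\|^2$, where $\xi$ is Bernoulli with mean $1/\kappa$. Use (1) at $x=0$ with two independent samples. With probability at least $1/\kappa$, exactly one of them is non-zero, and then the two values differ by at least $LR^2/8$. The second moment is therefore at least $d^2L^2R^2/256$. This exceeds $d^2Lf(0)$ by a factor of order $\kappa$.

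We reduce this factor to a logarithm by drawing the radius at random and tying a threshold to it. Set

$$
a=m\varepsilon,\qquad \rho^2=\frac1{1250\,m},\qquad K=\frac L{2\rho^2},\qquad
\tau_0=\frac12\sqrt{\frac aK}=\frac1{50}\sqrt{\frac\varepsilon L},
$$

$$
N=\lceil23\sqrt\kappa\rceil,\qquad D=20R\ln(N+1),\qquad \tau_1=\frac D\rho,\qquad J=\ln\Big(1+\frac{\tau_1}{\tau_0}\Big).
$$

Let $w(\tau)=(1+\tau/\tau_1)^{-1}$. Draw $\tau$ from the probability density $w(\tau)/(J\tau)$ on $[\tau_0,\infty)$, which is roughly log-uniform between $\tau_0$ and $\tau_1$. Independently draw $e$ uniformly from $S_2^d(1)$. The *threshold approximation* is

$$
\mathbf g(x)=2dJK\tau\cdot\mathbf 1\big\{f_\delta(x+\tau e,\xi)+a>K\tau^2\big\}\cdot e. \tag{4}
$$

If $\tau$ is too large for the sampled loss, the indicator is zero for every $e$. If $\tau$ is too small, it is one for every $e$, and the directions cancel on average. So the mean of (4) comes only from radii close to $\sqrt{(f(x,\xi)+a)/K}$, although the method does not know this quantity.

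**Theorem 2 (Upper bound).** Let Assumptions 1 and 2 hold. Algorithm 1 with approximation (4) and $B=\lceil10^4Nd^2m^2J\rceil$ has accuracy $\varepsilon$ after

$$
N=\mathcal O\Bigg(\sqrt{\frac{LR^2}\varepsilon}\Bigg),\qquad
T=\mathcal O\Bigg(\frac{d^2LR^2}{\varepsilon}\Big(1+\frac{\bar f}\varepsilon\Big)^2\ln(2\kappa m)\Bigg)
$$

iterations and one-point oracle calls, for every noise level

$$
\Delta\le\frac{\varepsilon^{3/2}}{5000\,R\sqrt{dL}} .
$$

The proof is in Appendix C. The method spends $\mathcal O(d)$ arithmetic operations per call.

For $\bar f=0$, Theorem 2 gives $\mathcal O(d^2\kappa\ln(2\kappa))$ calls, whereas (2) gives $\min\{d^2\kappa^3,\ d^{2+1/\sqrt2}\kappa^2\}$ up to logarithms. At $\varepsilon$-optimal points of the ball, the second moment of the loss is at most $2\varepsilon LR^2$. Even if this smaller value could replace $G^2$, (2) would give only $\min\{d^2\kappa^2,\ d^{2+1/\sqrt2}\kappa\}$.

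**Theorem 3 (Lower bound).** There are universal constants $c,C_0>0$ with the following property. Let $\min\{d,\kappa\}\ge C_0$ and $\bar f\ge0$. Consider an adaptive randomized method that makes at most $T$ one-point calls with $\Delta=0$, at arbitrary points of $\mathbb R^d$. If it has accuracy $\varepsilon$ on every problem satisfying Assumptions 1 and 2, then

$$
T\ge c\,\frac{d^2LR^2}{\varepsilon}\Big(1+\frac{\bar f}\varepsilon\Big)^2\ln\min\{d,\kappa\}.
$$

This remains true for the subclass in which all losses have a common minimizer.

The hard problem mixes about $\ln\min\{d,\kappa\}$ kinds of losses, each carrying an equal share of the error. Every kind reveals the solution only inside a hidden tube of its own width, and one query can make good use of only a bounded number of widths. The proof is in Appendix D.

If $\bar f\le LR^2$, then $m\le1+\kappa$, and the two theorems combine as follows.

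**Corollary 1.** Fix $s>0$. If $\bar f\le LR^2$, $d\ge\kappa^s$ and $\min\{d,\kappa\}\ge C_0$, then the minimax number of one-point calls is

$$
\Theta\Bigg(\frac{d^2LR^2}{\varepsilon}\Big(1+\frac{\bar f}\varepsilon\Big)^2\ln\frac{LR^2}\varepsilon\Bigg),
$$

with constants depending only on $s$. The order is the same whether a call returns the value or only its comparison with a chosen threshold.

**Remark 1 (Which overparameterization condition matters).** The two-point bound of [3] is expressed through $\sigma_*^2=\mathbb E\|\nabla f(x^*,\xi)\|^2$. The problems in Theorem 3 have $\sigma_*=0$ for every $\bar f$. Thus a small $\sigma_*$ does not help under one-point feedback, while a small optimal value does. For $\bar f\ge\varepsilon$ the complexity is $d^2LR^2\bar f^2/\varepsilon^3$ up to a logarithm. This does not conflict with the $\varepsilon^{-2}$ term in (2), because the hard losses occasionally take values of order $mLR^2$.

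**Remark 2 (Scope).** The method queries points outside $B_2^d(R)$, which the unconstrained problem (3) allows. We bound the error of the output and make no claim about regret. For $\min\{d,\kappa\}\ge C_0$ outside the range of Corollary 1, the two bounds differ by the factor $\ln(2\kappa m)/\ln\min\{d,\kappa\}$.

## 5 Conclusion

Overparameterization gives a nearly linear dependence on $1/\varepsilon$ and an accelerated number of iterations even when each sample is used once and reveals one bit. Under interpolation in high dimension, the complexity is $\Theta(d^2\kappa\ln\kappa)$, compared with the two-point upper bound $\mathcal O(d\kappa)$. The logarithm is needed because losses of different sizes require different smoothing radii. Two questions remain: the exact logarithm when $d$ is much smaller than every power of $\kappa$, and the complexity when queries must stay in a given convex set.

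## References

1. Conn, A.R., Scheinberg, K., Vicente, L.N.: Introduction to Derivative-Free Optimization. SIAM (2009)
2. Duchi, J.C., Jordan, M.I., Wainwright, M.J., Wibisono, A.: Optimal rates for zero-order convex optimization: the power of two function evaluations. IEEE Trans. Inf. Theory 61(5) (2015)
3. Lobanov, A., Gasnikov, A.: Accelerated zero-order SGD method for solving the black box optimization problem under "overparametrization" condition. arXiv:2307.12725
4. Srebro, N., Sridharan, K., Tewari, A.: Optimistic rates for learning with a smooth loss. arXiv:1009.3896
5. Woodworth, B., Srebro, N.: An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. NeurIPS (2021)
6. Guillaume, K., Chhor, J.: Critical batch size and the single-sample rule for zeroth-order SGD under interpolation. arXiv:2612.24408
7. Yu, H., Yan, Y.-H., Zhao, P.: Improved dimension dependence for bandit convex optimization with gradient variations. arXiv:2602.04761
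8. Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
9. Flaxman, A., Kalai, A., McMahan, H.B.: Online convex optimization in the bandit setting: gradient descent without a gradient. SODA (2005)
10. Saha, A., Tewari, A.: Improved regret guarantees for online smooth convex optimization with bandit feedback. AISTATS (2011)
11. Obozov, M., Dvinskikh, D., Gasnikov, A.: Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. arXiv:2612.49284
12. Shamir, O.: On the complexity of bandit and derivative-free stochastic convex optimization. COLT (2013)
13. Rajaraman, N., Han, Y.: The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652
14. Bach, F., Perchet, V.: Highly-smooth zero-th order online optimization. COLT (2016)
15. Even, M., et al.: Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms. NeurIPS (2021)
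16. Wang, J.-K., Wibisono, A.: Continuized acceleration for quasar convex functions in non-convex optimization. ICLR (2023)
17. d'Aspremont, A.: Smooth optimization with approximate gradient. SIAM J. Optim. 19(3) (2008)
18. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces, vol. I (2001)
19. Cuculescu, I.: Martingales on von Neumann algebras. J. Multivariate Anal. 1 (1971)
20. Gill, R.D., Levit, B.Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli 1 (1995)

# APPENDIX

## A Auxiliary Facts and Results

### A.1 Self-bounding property

If $\psi\ge0$ is $L$-smooth on $\mathbb R^d$, then evaluating it at $x-\nabla\psi(x)/L$ gives

$$
\|\nabla\psi(x)\|^2\le2L\psi(x). \tag{5}
$$

### A.2 Divergence theorem

Let $u$ be uniform in $B_2^d(1)$ and $e$ uniform on $S_2^d(1)$. For every $C^1$ function $\phi$,

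$$
d\,\mathbb E[\phi(e)e]=\mathbb E\nabla\phi(u). \tag{6}
$$

### A.3 Moreau envelope

Let $\varphi\ge0$ be convex and $1$-Lipschitz, and put $\hat\varphi(y)=\min_{y'}\{\varphi(y')+\frac12\|y-y'\|^2\}$. Then $\hat\varphi$ is non-negative, convex and $1$-smooth, and $\varphi-\frac12\le\hat\varphi\le\varphi$. The minimizing point $y'$ satisfies

$$
\nabla\hat\varphi(y)=y-y'\in\partial\varphi(y'),\qquad \|y-y'\|\le1. \tag{7}
$$

### A.4 Gaussian norms

Let $W\in\mathbb R^{n\times n}$ and $\theta\in\mathbb R^n$ have independent $\mathcal N(0,1/n)$ entries. By [18, Theorem II.13] and Chebyshev's inequality, respectively,

$$
\mathbb P(\|W\|>3)\le\exp(-n/2),\qquad \mathbb P\big(\|\theta\|\notin[\tfrac12,2]\big)\le4/n. \tag{8}
$$

## B Proof of Theorem 1

Since $\|z_k\|\le R$, we have $\|y_k\|\le\max\{\|x_k\|,R\}$ and $\|x_{k+1}\|\le\|y_k\|+16R/(k+2)$. Hence all iterates have norm at most $R+16R\ln(N+1)$ and lie within distance $D$ of $x^*$.

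Subtract a constant so that $F(x^*)=0$, and put $A_k=k(k+1)/(256L)$. Then

$$
A_{k+1}-A_k=\frac{\gamma_k}4,\qquad \frac{A_k}{\gamma_k}=\frac k8,\qquad \frac{\gamma_k}{A_{k+1}}=\frac8{k+2}.
$$

**Coupling step.** For $k\ge1$, condition on $x_k,z_k$ and let $\phi(s)=F(z_k+s(x_k-z_k))$. The density of $\lambda_k$ is $\frac k8s^{k/8-1}$ on $[0,1]$, so

$$
\mathbb E\Big[\phi(\lambda_k)+\frac8k\lambda_k\phi'(\lambda_k)\Big]=\int_0^1\big(s^{k/8}\phi(s)\big)'ds=\phi(1).
$$

Multiplying by $A_k$ gives

$$
\mathbb E\big[A_kF(y_k)+\gamma_k\langle\nabla F(y_k),y_k-z_k\rangle\big]=A_k\mathbb EF(x_k). \tag{9}
$$

For $k=0$ both sides vanish.

**Gradient step.** The function $F$ is $2L$-smooth and $8L\gamma_k/(k+2)\le\frac14$. Therefore

$$
A_{k+1}F(x_{k+1})\le A_{k+1}F(y_k)+\gamma_k\langle\nabla F(y_k),z_{k+1}-z_k\rangle+\tfrac14\|z_{k+1}-z_k\|^2. \tag{10}
$$

Let $V_k=\frac12\|z_k-x^*\|^2$. The optimality condition for the projection gives

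$$
\gamma_k\langle\mathbf g_k,z_{k+1}-x^*\rangle\le V_k-V_{k+1}-\tfrac12\|z_{k+1}-z_k\|^2.
$$

Write $\mathbf g_k=\nabla F(y_k)+b_k+n_k$, where $\|b_k\|\le\zeta$ and $n_k$ is centered given the past and $y_k$. By Young's inequality and $\|z_{k+1}-x^*\|\le2R$,

$$
\begin{aligned}
\gamma_k\langle\nabla F(y_k),z_{k+1}-x^*\rangle\le{}& V_k-V_{k+1}-\tfrac14\|z_{k+1}-z_k\|^2+2\gamma_k\zeta R\\
&+\gamma_k^2\|n_k\|^2-\gamma_k\langle n_k,z_k-x^*\rangle .
\end{aligned}\tag{11}
$$

The last term has mean zero. The choice of $B$ gives $\gamma_k\mathbb E\|n_k\|^2\le\mathbb E\operatorname{err}(y_k)$.

**Summation.** In (10), split $z_{k+1}-z_k=(z_{k+1}-x^*)-(y_k-x^*)+(y_k-z_k)$ and apply (9) and (11). For $\Psi_k=A_kF(x_k)+V_k$ this yields

$$
\begin{aligned}
\mathbb E[\Psi_{k+1}-\Psi_k]&\le\gamma_k\mathbb E\Big[\tfrac14F(y_k)-\langle\nabla F(y_k),y_k-x^*\rangle+\operatorname{err}(y_k)+2\zeta R\Big]\\
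&\le\gamma_k\mathbb E\Big[-\tfrac34\Gamma(y_k)+\tfrac94\operatorname{err}(y_k)+2\zeta R\Big]\le\gamma_k\Big(\tfrac94\eta+2\zeta R\Big).
\end{aligned}
$$

Since $\sum_{k<N}\gamma_k=4A_N$ and $\Psi_0\le R^2/2$, we obtain

$$
\mathbb EF(x_N)\le128LR^2/N^2+9\eta+8\zeta R.
$$

Definition 2 gives $\frac34\Gamma(x_N)\le F(x_N)+\eta$, which completes the proof. ∎

## C Proof of Theorem 2

In the two lemmas below we use $\rho\le1/10$, $L=2K\rho^2$, $a=4K\tau_0^2$ and $\tau_1=D/\rho$.

**The surrogate.** Fix $\xi$, and put $\psi=f(\cdot,\xi)+a$ and $h=\sqrt{\psi/K}$. By (5),

$$
h\ge2\tau_0,\qquad \nabla\psi=2Kh\nabla h,\qquad \|\nabla h\|\le\rho. \tag{12}
$$

For $\|u\|\le1$, the map $\tau\mapsto h(x+\tau u)$ is a contraction of $\mathbb R$. Let $t=t(x,u)\ge2\tau_0$ be its fixed point. For $\tau\ge0$ we have

$$
\psi(x+\tau u)>K\tau^2\iff\tau<t(x,u). \tag{13}
$$

The Lipschitz bound on $h$ also gives

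$$
|t-h(x)|\le\rho t,\qquad t\le\tfrac{10}9h(x),\qquad |t(x,u)-t(x',u)|\le\tfrac{10}9\rho\|x-x'\|. \tag{14}
$$

Put $p=x+tu$ and $\beta=\langle\nabla h(p),u\rangle$, so that $h(p)=t$ and $|\beta|\le\rho$. By the implicit function theorem, $t$ is $C^1$ and

$$
\nabla_xt=\frac{\nabla h(p)}{1-\beta},\qquad \nabla_ut=t\,\nabla_xt. \tag{15}
$$

With $u$ uniform in $B_2^d(1)$, define

$$
\Phi(t)=\int_0^t2K\tau w(\tau)\,d\tau,\qquad F(x)=\mathbb E_{\xi,u}\Phi(t(x,u)).
$$

By (12) and (15),

$$
\nabla_x\Phi(t)=\frac{w(t)}{1-\beta}\nabla\psi(p). \tag{16}
$$

We have $h(x)\le h(x^*)+\rho\|x-x^*\|$ and $\mathbb Eh(x^*)^2<\infty$. So $f$ and $F$ are finite, and $F$ can be differentiated under the expectation.

**Lemma 1 (Bias and second moment).** If $\Delta\le a/4$, then for all $x$ approximation (4) satisfies

$$
\|\mathbb E\mathbf g(x)-\nabla F(x)\|\le\frac{3\sqrt d\,\Delta}{\tau_0},\qquad
\mathbb E\|\mathbf g(x)\|^2\le5d^2JK\big(f(x)+a\big).
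$$

*Proof.* First let $\delta=0$, and fix $\xi$. Applying (13), (6) and (15) in turn,

$$
\mathbb E_{\tau,e}\,\mathbf g(x)=2dK\,\mathbb E_e\Big[e\int_{\tau_0}^{t(x,e)}w(\tau)d\tau\Big]=2K\,\mathbb E_u[w(t)\nabla_ut]=\mathbb E_u\nabla_x\Phi(t).
$$

Thus the noiseless approximation has mean $\nabla F(x)$.

With noise, the indicator in (4) is $\mathbf 1\{\tau<h_\delta(x+\tau e)\}$, where $h_\delta=\sqrt{(\psi+\delta)/K}$. We have $|h_\delta-h|\le\Delta/(Kh)\le\Delta/(2K\tau_0)$. Also $|\tau-h(x+\tau e)|\ge\frac9{10}|\tau-t(x,e)|$. Hence the noise can change the indicator only if

$$
|\tau-t(x,e)|\le s:=\frac{5\Delta}{9K\tau_0}.
$$

Since $w\le1$, the bias along any unit vector $v$ is at most

$$
2dK\cdot2s\cdot\mathbb E|\langle e,v\rangle|\le4\sqrt d\,Ks\le3\sqrt d\,\Delta/\tau_0.
$$

Finally, $\Delta\le K\tau_0^2$ gives $s\le\frac5{18}t$, so $t+s\le1.42\,h(x)$ by (14). Therefore

$$
\mathbb E_\tau\|\mathbf g(x)\|^2\le4d^2JK^2\int_0^{t+s}\tau\,d\tau\le5d^2JK\psi(x).
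$$

Averaging over $e$ and $\xi$ completes the proof. ∎

The next lemma shows that the relative error of $F$ is of order $\rho^2$. The terms of order $\rho$ cancel because $\mathbb Eu=0$. This cancellation is what gives the optimal power of $m$.

**Lemma 2 (Properties of the surrogate).** The function $F$ is $2L$-smooth. If $\|x-x^*\|\le D$, then

$$
|F(x)-F(x^*)-\Gamma(x)|\le14\rho^2\big(f(x)+a\big), \tag{17}
$$

$$
\langle\nabla F(x),x-x^*\rangle\ge\Gamma(x)-14\rho^2\big(f(x)+a\big). \tag{18}
$$

*Proof.* **Smoothness.** Fix $\xi$ and $u$. All factors in (16) are locally Lipschitz in $x$, so it suffices to bound their pointwise Lipschitz constants. Those of $t$ and $p$ are at most $\frac{10}9\rho$ and $\frac{10}9$. That of $\nabla h=\nabla\psi/(2Kh)$ at the point $p$ is at most $L/(2Kt)+\rho^2/t=2\rho^2/t$. So that of $\beta$ is at most $\frac{10}9\cdot2\rho^2/t$.

Moreover $\|\nabla\psi(p)\|\le Lt/\rho$, $w\le1$ and $t|w'(t)|\le\frac14$. By the product rule, (16) is Lipschitz with constant

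$$
L\Big[\big(\tfrac{10}9\big)^2+\tfrac14\big(\tfrac{10}9\big)^2+2\rho\big(\tfrac{10}9\big)^3\Big]\le2L.
$$

Averaging preserves this bound.

**Values.** By convexity, smoothness and (14),

$$
0\le Kt^2-\psi(x)-t\langle\nabla\psi(x),u\rangle\le\tfrac L2t^2\le1.24\rho^2\psi(x). \tag{19}
$$

Replacing $t$ by $h(x)$ in the linear term changes that term by at most $\rho t\cdot2K\rho h(x)\le2.23\rho^2\psi(x)$. After the replacement, it has mean zero in $u$. Hence

$$
|\mathbb E_uKt^2-\psi(x)|\le3.5\rho^2\psi(x),
$$

and the same holds at $x^*$.

The derivative of $Kt^2-\Phi(t)$ lies in $[0,2Kt^2/\tau_1]$. By (14), the values of this function at $t(x,u)$ and $t(x^*,u)$ differ by at most

$$
\frac{2\cdot1.24\,(\psi(x)+\psi(x^*))}{\tau_1}\cdot\frac{10}9\rho D\le2.8\rho^2\big(\psi(x)+\psi(x^*)\big).
$$

The total error for a fixed $\xi$ is at most $7\rho^2(\psi(x)+\psi(x^*))$. Averaging over $\xi$ and using $f^*\le f(x)$ proves (17).

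**Gradients.** Smoothness between $p$ and $x$, together with convexity between $p$ and $x^*$, gives

$$
\langle\nabla\psi(p),x-x^*\rangle\ge\psi(x)-\psi(x^*)-\tfrac L2t^2.
$$

Convexity also gives $\psi(x)-\psi(x^*)\le2K\rho h(x)D$, and $0\le1-w(t)\le t/\tau_1$. Therefore

$$
(1-w(t))\big(\psi(x)-\psi(x^*)\big)\le2.23\rho^2\psi(x).
$$

Combining these bounds with (16) and (19),

$$
\langle\nabla_x\Phi(t),x-x^*\rangle\ge\frac{\psi(x)-\psi(x^*)}{1-\beta}-3.86\rho^2\psi(x). \tag{20}
$$

Next,

$$
\nabla h(p)-\nabla h(x)=\frac{\nabla\psi(p)-\nabla\psi(x)}{2Kt}+\Big(\frac{h(x)}t-1\Big)\nabla h(x)
$$

has norm at most $2\rho^2$. Since $\mathbb E_u\langle\nabla h(x),u\rangle=0$, we get $|\mathbb E_u\beta|\le2\rho^2$. The identity $\frac1{1-\beta}=1+\beta+\frac{\beta^2}{1-\beta}$ then gives $|\mathbb E_u\frac1{1-\beta}-1|\le3.12\rho^2$.

So the mean in $u$ of the right side of (20) is at least $\psi(x)-\psi(x^*)-7\rho^2(\psi(x)+\psi(x^*))$. Averaging over $\xi$ proves (18). ∎

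*Proof of Theorem 2.* Put $\eta=28\rho^2a=28\varepsilon/1250$. Since $f^*\le a$,

$$
14\rho^2\big(f(x)+a\big)\le14\rho^2\big(\Gamma(x)+2a\big)\le\operatorname{err}(x).
$$

By Lemma 2, $F$ is an $(\eta,D)$-surrogate. The assumed noise level satisfies $\Delta\le\varepsilon/(5000\sqrt{d\kappa})\le a/4$. By Lemma 1, the hypotheses of Theorem 1 hold with

$$
\zeta=150\,\Delta\sqrt{dL/\varepsilon},\qquad M=\frac{5d^2JK}{14\rho^2}\le2.8\cdot10^5\,d^2m^2JL.
$$

The chosen batch size is at least $NM/(32L)$. Theorem 1 gives

$$
\mathbb E\Gamma(x_N)\le\Big(\frac{171}{529}+\frac{392}{1250}+\frac{1650}{5000}\Big)\varepsilon<\varepsilon.
$$

Finally, $\tau_1/\tau_0=\mathcal O(\sqrt{\kappa m}\,\ln(N+1))$. Thus $J=\mathcal O(\ln(2\kappa m))$ and $T=NB=\mathcal O(d^2\kappa m^2\ln(2\kappa m))$. ∎

## D Proof of Theorem 3

Rescaling the argument and the losses preserves $\kappa$ and $m$. We may therefore take $L=1020$ and $R=7$, so that $\kappa$ is a constant multiple of $1/\varepsilon$. Let $n=\lfloor d/2\rfloor$ and write $x=(v,v')\in\mathbb R^n\times\mathbb R^n$. If $d$ is odd, the last coordinate is ignored.

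### D.1 The hard problems

Set

$$
\ell=\Big\lfloor\log_{16}\min\Big\{n,\frac1{1000\varepsilon}\Big\}\Big\rfloor,\qquad p=\frac{1000\varepsilon}\ell,\qquad r_j=2^{-j}\quad(0\le j<\ell).
$$

For $C_0$ large, $\ell\ge1$ and $\ell\ge c\ln\min\{d,\kappa\}$. Let $\mu=\bar f/(1500\varepsilon)$ if this number is at least $1$, and $\mu=0$ otherwise. Then $\bar\mu:=\max\{\mu,1\}\ge m/1501$.

On $\mathbb R^n\times\mathbb R\times\mathbb R^{2n}$, consider the non-negative, convex, $1$-Lipschitz functions

$$
\varphi_j(y_1,y_2,y_3)=\max\big\{\|y_1\|,\ y_2,\ \|y_3\|-140/r_j\big\}.
$$

For hidden parameters $W\in\mathbb R^{n\times n}$ and $\theta\in\mathbb R^n$, use their Moreau envelopes to define

$$
H_j(x)=\hat\varphi_j\Big(\frac{Wv-v'}{r_j},\ 5(1-\langle\theta,v\rangle),\ \frac{20x}{r_j}\Big).
$$

A sample is a pair $\xi=(j,Z)$ of independent variables. The index equals $j\in\{0,\dots,\ell-1\}$ with probability $p4^j$. These probabilities sum to at most $p4^\ell\le1$. With the remaining probability the index is *empty*, and the loss is identically zero. The variable $Z$ has density $\nu(z)=2\sin^2(\pi z)$ on $[1,2]$, so $\mathbb EZ=\frac32$. For a non-empty index,

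$$
f(x,\xi)=r_j^2\,Z\,\big(H_j(x)+\mu\big).
$$

Call $x$ *good* if $\langle\theta,v\rangle\ge\frac12$ and $\|x\|\le8$. Let $\mathcal E=\{\|W\|\le3,\ \frac12\le\|\theta\|\le2\}$.

**Lemma 3.** For $(W,\theta)\in\mathcal E$ the following hold.

1. Assumptions 1 and 2 are satisfied, and all losses have a common minimizer.
2. If $H_j(x)\le2$ for some $j$, then $x$ is good. If $x$ is not good, then $\Gamma(x)>3000\varepsilon$.
3. If $\|x\|\ge15$, then $H_j(x)=20(\|x\|-7)/r_j-\frac12$, which does not depend on $(W,\theta)$.

*Proof.* 1. The argument of $\hat\varphi_j$ is affine in $x$, and its linear part has squared norm at most $(10+100+400)/r_j^2$. So each loss is non-negative, convex and $1020$-smooth. The point $x^*=(\theta,W\theta)/\|\theta\|^2$ has norm at most $2\sqrt{10}<7$, and all $H_j$ vanish there. Hence

$$
f^*=\tfrac32p\ell\mu\le\bar f,\qquad \Gamma(x)=\tfrac32p\sum_{j<\ell}H_j(x).
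$$

2. If $H_j(x)\le2$, then all three branches of $\varphi_j$ are at most $\frac52$, so $x$ is good. If $x$ is not good, it follows that $\Gamma(x)>3p\ell=3000\varepsilon$.

3. The first two branches are at most $(5+10\|x\|)/r_j$. The third equals $(20\|x\|-140)/r_j$ and exceeds them by at least $5$. It is therefore the only active branch within distance $1$ of the argument. The formula follows from (7). ∎

### D.2 Reduction to an estimation problem

Give $W$ and $\theta$ independent $\mathcal N(0,1/n)$ entries. Consider the following auxiliary experiment, defined for all values of the parameters. At step $t$, the learner chooses $x_t$ with $\|x_t\|\le15$. It observes a fresh index $j_t$ and, if the index is not empty, the number

$$
Y_t=Z_tM_t,\qquad M_t=\max\{H_{j_t}(x_t)+\mu,\ 1\}\ge\bar\mu .
$$

**Lemma 4.** Suppose a method as in Theorem 3 exists. Then $T$ steps of the auxiliary experiment yield a bounded estimator $\hat\theta$ with

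$$
\mathbb E\|\hat\theta-\theta\|^2\le1-9\cdot10^{-4}.
$$

*Proof.* We simulate the method. A query with $\|x\|>15$ is answered by drawing a sample internally and using the formula in Lemma 3(3). Any other query is passed to the auxiliary experiment. We return $0$ for an empty index and $r_{j_t}^2Y_t$ otherwise, with one exception: if $\mu=0$ and $Y_t\le2$, we stop and output $x_t$. Dummy queries bring the number of steps to exactly $T$.

Suppose $\mathcal E$ holds. If the simulation stops early, then $H_{j_t}(x_t)\le Y_t\le2$, so its output is good. All answers before a stop equal those of the true oracle with the same samples. For $\mu\ge1$ this is immediate. For $\mu=0$ it holds because $Y_t>2$ forces $M_t>1$.

By Lemma 3(2), Markov's inequality and (8), the output $(\hat v,\hat v')$ fails to be good with probability at most $\frac1{3000}+\mathbb P(\mathcal E^c)\le10^{-3}$, for $C_0$ large.

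Let $\hat u=\hat v/\|\hat v\|$, or any unit vector if $\hat v=0$. A good output has $\langle\theta,\hat u\rangle\ge\frac1{16}$. Since $\mathbb E\|\theta\|^2=1$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\langle\theta,\hat u\rangle\ge\frac{0.999}{16}-\sqrt{10^{-3}}\ge0.03 .
$$

The estimator $\hat\theta=0.03\,\hat u$ has the stated error. ∎

### D.3 Information in the auxiliary experiment

Put $\alpha=Tp/(n^2\bar\mu^2)$. We show that the estimator of Lemma 4 cannot exist when $\alpha$ is below a small universal constant. The argument follows the scheme of [13].

Let $\mathcal F_t$ be generated by the learner's randomness and the first $t$ observations, and let $\mathcal G_t=\mathcal F_t\vee\sigma(W,\theta)$. Given $\mathcal F_t$, the posterior density $q_t(W,\theta)$ is proportional to the Gaussian prior times

$$
\prod_i M_i^{-1}\nu(Y_i/M_i).
$$

Here and below, $i$ runs over the steps $i\le t$ with a non-empty index. This product is a bounded Lipschitz function of $(W,\theta)$, because $M_i\ge1$ is Lipschitz and $\nu$, extended by zero, is $C^1$. So we may integrate by parts against $q_t$ with any smooth vector field that has bounded derivatives.

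Let $\sigma(z)=-1-z\nu'(z)/\nu(z)$. Then $\mathbb E\sigma(Z)=0$, and $\mathbb E\sigma(Z)^2\le C$ since $\nu'^2/\nu$ is bounded. The posterior scores at the true parameters are

$$
S_t=\nabla_W\ln q_t=-nW+\sum_i\sigma(Z_i)\frac{\nabla_WM_i}{M_i},\qquad
s_t=\nabla_\theta\ln q_t=-n\theta+\sum_i\sigma(Z_i)\frac{\nabla_\theta M_i}{M_i}.
$$

We use the version $\nabla M_i=\mathbf 1\{H_{j_i}(x_i)+\mu>1\}\nabla H_{j_i}(x_i)$ of the almost-everywhere gradient in the parameters. Both scores are square-integrable martingales with respect to $(\mathcal G_t)$.

The first lemma finds a subspace of almost full dimension on which $W$ stays uncertain. The construction is that of Cuculescu [19].

**Lemma 5.** Let $\Lambda=10^4n^2$ and $\mathcal I_t=\mathbb E[S_t^\top S_t\mid\mathcal F_t]$. If $\alpha$ is small enough, there are $\mathcal F_t$-measurable orthogonal projections $I=\Pi_0\succeq\Pi_1\succeq\dots\succeq\Pi_T$ such that

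$$
\Pi_t\mathcal I_t\Pi_t\preceq\Lambda\Pi_t,\qquad \mathbb E\operatorname{tr}\Pi_T\ge(1-2\cdot10^{-4})\,n.
$$

*Proof.* We have $\|\nabla_WH_j\|_F\le\|v\|/r_j\le15\cdot2^j$. Orthogonality of martingale increments and $16^\ell\le n$ give

$$
\mathbb E\|S_T\|_F^2\le n^3+\frac{CTp}{\bar\mu^2}\sum_{j<\ell}16^j\le(1+C\alpha)n^3\le2n^3 .
$$

Note that $\mathcal I_0=n^2I$. For $t\ge1$, view $\Pi_{t-1}\mathcal I_t\Pi_{t-1}$ as an operator on the range of $\Pi_{t-1}$. Let $\Pi_t$ project onto the span of its eigenvectors with eigenvalues at most $\Lambda$. This gives the first claim.

The projections $P_t=\Pi_{t-1}-\Pi_t$ are $\mathcal F_t$-measurable and mutually orthogonal. By their definition, the martingale property and Jensen's inequality,

$$
\Lambda\,\mathbb E\operatorname{tr}P_t\le\mathbb E\operatorname{tr}(P_t\mathcal I_t)=\mathbb E\|S_tP_t\|_F^2\le\mathbb E\|S_TP_t\|_F^2 .
$$

Summing over $t$ gives $\Lambda\,\mathbb E\operatorname{tr}(I-\Pi_T)\le2n^3$. ∎

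The second lemma is a form of Hardy's inequality. It says that a query with a large component in this subspace is unlikely to be close to the hidden subspace $\{v'=Wv\}$.

**Lemma 6.** For $x_t=(v,v')$, with the convention $0/0=0$,

$$
\mathbb E\Big[\frac{\|\Pi_{t-1}v\|^2}{\|Wv-v'\|^2}\,\Big|\,\mathcal F_{t-1}\Big]\le\frac\Lambda{(n-2)^2}\le C.
$$

*Proof.* All expectations in this proof are conditional on $\mathcal F_{t-1}$. Assume $b=\|\Pi_{t-1}v\|>0$. Put $u=\Pi_{t-1}v/b$ and $z=Wv-v'$, so that $\langle u,v\rangle=b$. For $\chi>0$, the matrix field $X(W)=zu^\top/(\|z\|^2+\chi)$ satisfies

$$
\operatorname{div}_WX=b\Big(\frac n{\|z\|^2+\chi}-\frac{2\|z\|^2}{(\|z\|^2+\chi)^2}\Big)\ge\frac{b(n-2)}{\|z\|^2+\chi}.
$$

Integration by parts and the Cauchy–Schwarz inequality give

$$
b(n-2)\,\mathbb E\frac1{\|z\|^2+\chi}\le-\mathbb E\frac{\langle z,S_{t-1}u\rangle}{\|z\|^2+\chi}\le\Big(\mathbb E\frac1{\|z\|^2+\chi}\Big)^{1/2}\big(u^\top\mathcal I_{t-1}u\big)^{1/2}.
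$$

By Lemma 5, $u^\top\mathcal I_{t-1}u\le\Lambda$. Rearrange and let $\chi\downarrow0$. ∎

The third lemma is the source of the logarithm. All $\ell$ widths together supply only $\mathcal O(p/\bar\mu^2)$ information per query, although together they contribute error of order $p\ell$.

**Lemma 7.** $\mathbb E\|\Pi_Ts_T\|^2\le(1+C\alpha)n^2$.

*Proof.* Let $x_t=(v,v')$. We have $\nabla_\theta H_j=-5(\partial_2\hat\varphi_j)\,v$, where $\partial_2$ is the derivative in the scalar argument and $|\partial_2\hat\varphi_j|\le1$. By (7), this derivative vanishes unless the second branch of $\varphi_j$ is active at a point within distance $1$ of the argument $y$. In that case $\|y_1\|\le y_2+2$. If also $\|\theta\|\le2$, then $y_2\le155$, and so $\|Wv-v'\|\le157\,r_j$.

The relevant probabilities form a geometric series:

$$
\sum_{j<\ell}p4^j\,\mathbf 1\big\{\|Wv-v'\|\le157\cdot2^{-j}\big\}\le\frac{Cp}{\|Wv-v'\|^2}.
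$$

If $\|\theta\|>2$, we use $\sum_jp4^j\le pn$ and $\|v\|\le15$ instead. Thus

$$
\mathbb E\big[\|\Pi_{t-1}(s_t-s_{t-1})\|^2\,\big|\,\mathcal G_{t-1}\big]\le\frac{Cp}{\bar\mu^2}\Big(\frac{\|\Pi_{t-1}v\|^2}{\|Wv-v'\|^2}+n\,\mathbf 1\{\|\theta\|>2\}\Big).
$$

By Lemma 6 and (8), the right side has expectation at most $Cp/\bar\mu^2$. The projections decrease and $s_t$ is a martingale, so

$$
\mathbb E\|\Pi_ts_t\|^2\le\mathbb E\|\Pi_{t-1}s_t\|^2\le\mathbb E\|\Pi_{t-1}s_{t-1}\|^2+\frac{Cp}{\bar\mu^2}.
$$

Sum over $t$ and use $\mathbb E\|s_0\|^2=n^2$. ∎

*Proof of Theorem 3.* Suppose that $\alpha$ is small enough for Lemma 5, and let $\hat\theta$ be the estimator of Lemma 4. As in the proof of the van Trees inequality [20], integrate the field $\theta\mapsto\Pi_T(\hat\theta-\theta)$ by parts against $q_T$. This gives

$$
\mathbb E\langle\hat\theta-\theta,\ \Pi_Ts_T\rangle=\mathbb E\operatorname{tr}\Pi_T.
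$$

By the Cauchy–Schwarz inequality and Lemmas 4, 5 and 7,

$$
1-9\cdot10^{-4}\ \ge\ \mathbb E\|\hat\theta-\theta\|^2\ \ge\ \frac{(\mathbb E\operatorname{tr}\Pi_T)^2}{\mathbb E\|\Pi_Ts_T\|^2}\ \ge\ \frac{1-4\cdot10^{-4}}{1+C\alpha}.
$$

This is impossible if $C\alpha\le10^{-4}$. Hence $\alpha\ge c$, that is,

$$
T\ge c\,\frac{n^2\bar\mu^2}p=c\,\frac{n^2\bar\mu^2\ell}{1000\,\varepsilon}=\Omega\big(d^2\kappa m^2\ln\min\{d,\kappa\}\big).\qquad ∎
$$
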